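# A MAJORIZATION THEOREM FOR THE ORDERINGS IN THE REDUCED-SIZE OVERLAP PROCEDURE

Claude

*Autonomous unpublished manuscript*

#### Abstract

The reduced-size procedure of Ernst and Ikeda for overlapping two survey designs lists the $m$-element sets of primary sampling units (PSUs) of a new stratum in some order. It then conditions the new selection on the first listed set contained in the initial sample. We ask which ordering is best. For an exchangeable initial sample, we prove that the distribution of the first set under any ordering majorizes its distribution under the nested orderings that Ernst and Ikeda use. If the new sample is a simple random sample, their orderings therefore maximize the probability with which this set can be retained. The proof rests on a sharp counting theorem that extends the skew two families theorem of Frankl and Kalai. For $m=2$ we also find the limit of the largest expected overlap over all orderings, assuming small PSUs from distinct initial strata and new joint probabilities asymptotically proportional to the initial ones. When the PSU probabilities are unchanged, this limit is .033 PSUs below the optimum. Finally, we obtain the exact worst-case error in compressing a monotone decision list of width $m$, with independent inputs, to $\binom km$ rules.

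KEYWORDS: Decision list; Exterior algebra; Sample redesign; Two families theorem.

## 1. INTRODUCTION

Keyfitz (1951) showed how to keep as many sample PSUs as possible in a redesign without disturbing the new selection probabilities, in the case of one PSU per stratum and unchanged strata. Causey, Cox and Ernst (1985) solved the general problem as a transportation problem with one row for each possible initial sample. A new stratum of $n$ PSUs can require $2^n$ rows. Ernst (1999) surveys these and other methods.

Ernst and Ikeda (1994) avoided the exponential growth for two-PSUs-per-stratum designs by ordering the pairs of PSUs and remembering only the first pair contained in the initial sample, the *associated set*. They proceed similarly with $m$-element sets when $m$ PSUs are to be selected. Any ordering gives a valid procedure. Theirs has a nested form: the PSUs are ranked, and then the partners of each PSU are ranked. Their stated aim is to make it likely that the associated set can be retained.

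Nested orderings are convenient for computation, but they are a tiny fraction of the $\binom nm!$ possible orderings, and they look unpromising. The associated set should ideally be spread evenly over the stratum, while a nested ordering begins with every pair containing one particular PSU. It is natural to ask whether an ordering that scatters its early pairs could do better.

This paper shows that, for equal-probability designs and by the retention criterion, none can. The reason is the following fact, which holds for every ordering and every $k$ with $m\le k\le n$:

> There are $\binom km$ sets of size $m$ such that a simple random sample, of any size, has its associated set among them at least as often as it contains $m$ or more of $k$ specified PSUs.

Nested orderings attain this bound for all $k$ simultaneously.

Two earlier results are closest. For samples that omit at most $k-m$ PSUs, the statement is the skew form of the two families theorem of Bollobás (1965), due to Frankl (1982) and Kalai (1984). That theorem gives no information about smaller samples. For independent fair selections, Lovett, Wu and Zhang (2021) proved that $(2+m^{-1}\log(1/\varepsilon))^{O(m)}$ sets carry all but $\varepsilon$ of the probability. Their bound improved on Gopalan, Meka and Reingold (2013) and is sharp up to the constant in the exponent. To our knowledge the exact bound is new.

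Our sets are chosen by the exterior algebra construction that goes back to Lovász (1977) and underlies the skew theorem. The additional step is to differentiate with respect to the coefficients of generic linear forms, a device familiar from the study of generic initial ideals (Green 1998; Fløystad 1999).

Section 2 reviews the procedure. Section 3 presents the counting theorem, the majorization theorem, and a version for unequal probabilities. Section 4 treats the expected overlap itself, for two PSUs per stratum in a limit of small PSUs. Section 5 gives the applications to set pairs and decision lists.

## 2. REVIEW OF THE REDUCED-SIZE PROCEDURE

Label the PSUs of a new stratum $1,\dots,n$. Let $I$ and $N$ be the random sets of those in the initial and new samples, with $|N|=m\ge1$. Write $p_a=P(a\in I)$ and $\pi_A=P(N=A)$. Distinct initial strata are assumed to have been sampled independently. An *$r$-set* is a subset of $\{1,\dots,n\}$ of size $r$, and $B(k,c)$ denotes a binomial variable with $k$ trials and success probability $c$.

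### 2.1 Associated Sets and the Retention Probability

An *ordering* is a list $I_1,I_2,\dots$ of all the $m$-sets. For a set $J$ with $|J|\ge m$, the associated set $J^*$ is the first $I_i$ contained in $J$. If $|J|<m$, then $J^*=J$. Put $p_A^*=P(I^*=A)$.

The reduced-size procedure draws $N$ conditionally on $I^*$ alone. It chooses the joint distribution of $I^*$ and $N$ to maximize $E|I\cap N|$, and we call the maximum $\Omega_R$. The maximum when $N$ may depend on all of $I$ is $\Omega_O$.

Ernst and Ikeda seek an ordering that makes the conditional retention probabilities $\min\{1,\pi_A/p_A^*\}$ large on average. Weighting them by $p_A^*$ gives

$$\rho=\sum_{|A|=m}\min\{p_A^*,\pi_A\}. \tag{2.1}$$

We call $\rho$ the *retention probability*. It is the largest value of $P(N=I^*)$ that the ordering permits.

### 2.2 Nested Orderings and Shellings

For $m=1$ every ordering is *nested*. For $m\ge2$, a nested ordering ranks the PSUs as $f(1),\dots,f(n)$ and groups the $m$-sets by their earliest member. Within the group for $f(k)$, the remaining $m-1$ members follow a nested ordering on $\{f(k+1),\dots,f(n)\}$, which may depend on $k$. The lexicographic ordering is an example, as is every ordering produced by the algorithm of Ernst and Ikeda.

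More generally, call an ordering a *shelling* if for each $m$-set $A$ there is a set $D(A)$, disjoint from $A$, such that

$$J^*=A\quad\text{if and only if}\quad A\subset J\ \text{ and }\ J\cap D(A)=\varnothing. \tag{2.2}$$

A nested ordering is a shelling, with $D(A)$ the PSUs passed over in the $m$ successive searches that find the members of $A$. The numbers passed over in these searches determine $A$. Hence exactly $\binom{m-1+j}{j}$ sets have $|D(A)|=j$, for $0\le j\le n-m$. The counts are the same for every shelling, since they are determined by the polynomial identity

$$\sum_A c^m(1-c)^{|D(A)|}=P(B(n,c)\ge m).$$

### 2.3 An Example

Let $n=4$ and $m=2$. Suppose that the PSUs were in different initial strata, with all $p_a=1/2$, and that all $\pi_A=1/6$. Table 1 compares a nested ordering with one that starts with two disjoint pairs.

Table 1. Two Orderings of the Pairs of Four PSUs

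| Ordering | Values of $16p_A^*$ | $\rho$ | $\Omega_R$ |
|---|---|---|---|
| 12, 13, 14, 23, 24, 34 | 4, 2, 1, 2, 1, 1 | 29/48 | 1.583 |
| 12, 34, 13, 24, 14, 23 | 4, 3, 1, 1, 1, 1 | 28/48 | 1.569 |

Here $\Omega_O=1.625$. Both orderings must move probability $1/12$ away from $\{1,2\}$, at a loss of $1/2$ PSU. The second must also move $1/48$ away from $\{3,4\}$, at a loss of $2/3$ PSU. Everything else can be assigned without loss. Thus the ordering matters even under complete symmetry, contrary to a passing remark in Appendix E of Ernst and Ikeda (1994).

## 3. THE DISTRIBUTION OF THE ASSOCIATED SET

In Table 1, the scattered ordering gives the more concentrated distribution. We show that no ordering is less concentrated than a shelling.

### 3.1 Equal Probabilities

**Theorem 3.1.** For any ordering and any $k$ with $m\le k\le n$, there is a family $\mathcal F_k$ of $\binom km$ $m$-sets such that, for every $r\ge m$,

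$$\#\{J:\ |J|=r,\ J^*\in\mathcal F_k\}\ \ge\ \sum_{j\ge m}\binom kj\binom{n-k}{r-j}. \tag{3.1}$$

Proof: See Appendix A.

The right side of (3.1) counts the $r$-sets with at least $m$ members in $\{1,\dots,k\}$. The family $\mathcal F_k$ does not depend on $r$.

Call $I$ *exchangeable* if its distribution is unchanged by permuting the PSUs. This holds if the PSUs were in different initial strata and had equal probabilities. It also holds if they all lay in one initial stratum from which a simple random sample was drawn. For exchangeable $I$, let $w_j$ be the probability that $m$ specified PSUs are in $I$ and $j$ other specified PSUs are not.

Recall that one vector *majorizes* another with the same length and sum if, for each $s$, the sum of its $s$ largest entries is at least the corresponding sum for the other.

**Theorem 3.2.** Let $I$ be exchangeable.

(a) The vector $(p_A^*)_{|A|=m}$ for any ordering majorizes the vector for any shelling.

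(b) For any ordering and any $\theta\ge0$,

$$\sum_{|A|=m}\min\{p_A^*,\theta\}\ \le\ \sum_{j=0}^{n-m}\binom{m-1+j}{j}\min\{w_j,\theta\}, \tag{3.2}$$

with equality for shellings. In particular, if $N$ is a simple random sample, every nested ordering maximizes $\rho$ among all orderings.

(c) Suppose the PSUs enter $I$ independently with a common probability $c\in(0,1)$. Then an ordering whose vector is a rearrangement of that of a shelling is itself a shelling.

Proof: Let $L(s)$ be the sum of the $s$ largest $p_A^*$. It is concave in $s$, with $L(0)=0$. Given its size, $I$ is a simple random sample, so Theorem 3.1 yields

$$L\left(\binom km\right)\ge P(|I\cap\{1,\dots,k\}|\ge m),\qquad k=m,\dots,n, \tag{3.3}$$

with equality at $k=n$.

For a shelling, $p_A^*=w_{|D(A)|}$, and $w_j$ is nonincreasing in $j$. The $\binom km$ largest entries are therefore those with $|D(A)|\le k-m$. Their sum is $\sum_{j\le k-m}\binom{m-1+j}{j}w_j$. This is the right side of (3.3), as is seen by splitting that event according to the $m$-th smallest member of $I$.

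Thus a shelling attains equality in (3.3), which also shows that (3.1) cannot be improved. Its function $L$ is linear between consecutive points of $0,\binom mm,\binom{m+1}m,\dots$. Concavity of $L$ for the other ordering now gives (a).

The left side of (3.2) equals $P(|I|\ge m)-\max_s\{L(s)-s\theta\}$, so (a) implies (3.2). Taking $\theta=1/\binom nm$ completes (b).

For (c), let $\mathcal D_A$ consist of the sets $Y$ disjoint from $A$ with $(A\cup Y)^*=A$. This family is closed under taking subsets. Write $s_A(c)=P(I\setminus A\in\mathcal D_A)$, so that $p_A^*=c^ms_A(c)$.

The union of two independent copies of $I$ has inclusion probability $c'=2c-c^2$. Hence $s_A(c')\le s_A(c)^2$. Equality holds exactly when $\mathcal D_A$ is closed under unions, which is condition (2.2). Therefore

$$\sum_A s_A(c)^2\ \ge\ \sum_A s_A(c')=(c')^{-m}P(B(n,c')\ge m),$$

with equality exactly for shellings. The right side does not depend on the ordering, and (c) follows. ∎

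Some condition on the new design is needed in (b). If the $\pi_A$ are made proportional to the second row of Table 1, that ordering has $\rho=11/16$. Every shelling does worse, because it has three values $p_A^*\ge1/8$ while only two pairs have $\pi_A\ge 1/8$.

### 3.2 Unequal Probabilities and Shared Initial Strata

The concentration bound survives without exchangeability.

**Theorem 3.3.** Suppose that $I$ contains at most one PSU from each initial stratum, and that $p_a\ge c>0$ for all $a$. Let

$$\gamma=\min_a\prod_b(1-p_b),$$

where the product is over the other PSUs $b\in\{1,\dots,n\}$ in the initial stratum of $a$. Then for any ordering and any $k\ge m$, there is a family $\mathcal F$ of at most $\binom km$ $m$-sets with

$$P(|I|\ge m,\ I^*\notin\mathcal F)\ \le\ \gamma^{-m}\,P(B(k,c)<m). \tag{3.4}$$

Proof: See Appendix B.

When the PSUs were in different initial strata, $\gamma=1$. In that case a nested ordering with all $p_a=c$ approaches equality in (3.4) as $n\to\infty$.

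## 4. RELATIONSHIP BETWEEN THE ORDERING AND THE EXPECTED OVERLAP

The retention probability gives no credit for keeping part of the associated set. For pairs of small PSUs we can account for this as well, and determine the best value of $\Omega_R$. The first step is a bound on $\rho$ that allows unequal probabilities.

**Theorem 4.1.** Suppose the PSUs were in different initial strata, with $0<p_a<1$, and let $\Lambda=-\sum_a\log(1-p_a)$. If $\pi_A\le\theta\prod_{a\in A}p_a$ for every $m$-set $A$, then every ordering satisfies

$$\rho\le\int_0^\Lambda\min\{\theta,e^{-t}\}\,\frac{t^{m-1}}{(m-1)!}\,dt. \tag{4.1}$$

Proof: See Appendix C.

Now let $m=2$ and fix $\mu>0$. Consider a sequence of problems in which the PSUs were in different initial strata and

$$\sum_ap_a=\mu,\qquad \max_ap_a\to0,\qquad \max_{a\ne b}\left|\frac{\pi_{\{a,b\}}}{p_ap_b}-\frac2{\mu^2}\right|\to0. \tag{4.2}$$

The last condition holds, for example, if the new inclusion probabilities are $2p_a/\mu$ and the pair is drawn by the method of Durbin (1967). The case $\mu=2$ is then that of unchanged probabilities.

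**Theorem 4.2.** Let $m=2$, let the PSUs be in different initial strata, and assume (4.2). Put

$$\tau=\max\{0,\log(\mu^2/2)\},\qquad \eta=1-e^{-\tau}(1+\tau+\tau^2/2).$$

Then

$$\Omega_O\to2-(2+\mu)e^{-\mu},\qquad \max_{\text{orderings}}\Omega_R\to2-(2+\mu)e^{-\mu}-\eta.$$

The second limit is attained along a suitable sequence of nested orderings.

Proof: See Appendix D.

Table 2. Limiting Expected Overlap Under (4.2)

| $\mu$ | 1 | 2 | 3 | 4 | 10 |
|---|---|---|---|---|---|
| $\Omega_O$ | .896 | 1.459 | 1.751 | 1.890 | 1.999 |
| Best $\Omega_R$ | .896 | 1.425 | 1.559 | 1.545 | 1.251 |
| Loss $\eta$ | 0 | .033 | .192 | .345 | .749 |

In this limit, the size reduction can be made costless exactly when $\mu\le\sqrt2$. With unchanged probabilities, the best ordering attains 97.7 percent of the optimal overlap, and allowing orderings that are not nested gains nothing.

The theorem also helps to reconcile two findings of Ernst and Ikeda. Their worst-case example has $E|I|\to\infty$, whereas their simulations showed a mean loss of at most .017 PSUs. The strata in those simulations are not covered by (4.2), so this comparison is only qualitative.

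## 5. APPLICATION TO SET PAIRS AND DECISION LISTS

### 5.1 The Skew Two Families Theorem

Let $A_1,\dots,A_t$ be $m$-sets and $Y_1,\dots,Y_t$ be $j$-sets. Suppose that $A_i\cap Y_i=\varnothing$, and that $A_l\cap Y_i\ne\varnothing$ for $l<i$. The theorem of Frankl and Kalai states that $t\le\binom{m+j}m$.

To recover it, begin the ordering with $A_1,\dots,A_t$, and take $k=m+j$ and $r=n-j$. The right side of (3.1) is then $\binom nr$, so every $r$-set has its associated set in $\mathcal F_k$. The complement of $Y_i$ has associated set $A_i$, and the bound follows. The new content of Theorem 3.1 is that the same family satisfies the sharp bound for every smaller $r$.

### 5.2 Compression of Decision Lists

A *decision list* of width $m$ is a sequence of rules. Each rule consists of an output and a conjunction of at most $m$ Boolean variables or their negations, and the last conjunction is empty. The *deciding rule* for an input is the first whose conjunction is true. The list is *monotone* if no variable is negated.

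If rules are deleted and a default output is supplied, the output can change only when the deciding rule was deleted. We call the probability of deleting the deciding rule the *error*.

**Theorem 5.1.** Consider a decision list of width $m$, and let $k\ge m$.

(a) Suppose the list is monotone and the variables are independent, each true with probability at least $c\in(0,1)$. Then at most $\binom km$ rules can be kept with error at most $P(B(k,c)<m)$. For no $m$, $k$ and $c$ can this bound be lowered.

(b) For an arbitrary list and uniformly random input, at most $\binom km$ rules can be kept with error at most $2^mP(B(k,1/2)<m)$.

Proof: Regard the literals as PSUs and the true literals as $I$. In (a), each variable is its own initial stratum. In (b), a variable and its negation form an initial stratum, so $\gamma\ge1/2$.

Discard repeated conjunctions. Pad each short conjunction to size $m$ with new PSUs of probability 1, each in its own stratum. Order the resulting $m$-sets as in the list, followed by all other $m$-sets. Then $|I|\ge m$ always, and $I^*$ identifies the deciding rule. Theorem 3.3 gives both bounds.

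For sharpness in (a), list all $m$-sets of $n$ variables lexicographically, with each variable true with probability $c$. For large $n$ the default rule is not among the $\binom km$ most probable rules. By the equality case of (3.3), those rules have total probability $P(B(k,c)\ge m)$. ∎

Part (a) replaces the estimate of Lovett, Wu and Zhang (2021) by an exact result for monotone lists. Part (b) sharpens their estimate for all lists. Indeed,

$$\sum_{j<m}\binom kj\le(1+\sqrt2)^m\,2^{k/2},$$

so $k=\lceil5m+2\log_2(1/\varepsilon)\rceil$ gives error at most $\varepsilon$ with at most $(ek/m)^m$ rules. For fixed $m$ and $\varepsilon\to0$, part (b) and the lexicographic example show that the worst-case number of rules needed for error $\varepsilon$ is

$$(1+o(1))\,\frac{(\log_2(1/\varepsilon))^m}{m!}.$$

Two questions are left open. We do not know whether the factor $\gamma^{-m}$ in (3.4), and with it the factor $2^m$ above, can be removed. We also have not determined the ordering that maximizes $\Omega_R$, as opposed to $\rho$, for finite $n$.

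## APPENDIX A: PROOF OF THEOREM 3.1

Let $K$ be the field of rational functions over $\mathbb C$ in indeterminates $z_{ua}$, $1\le u\le n-k$, $1\le a\le n$. Let $E$ be the exterior algebra over $K$ on $e_1,\dots,e_n$. Write $e_J$ for the product of the $e_a$, $a\in J$, in increasing order. Put

$$h_u=\sum_az_{ua}e_a,$$

and let $H$ be the ideal generated by the $h_u$. Its power $H^s$ is spanned by the elements $h_Uy$, where $h_U$ is a product of $s$ distinct $h_u$'s and $y\in E$.

**Lemma A.1.** Let $M$ be an ideal spanned by monomials, and let $s\ge1$. If $e_J\in M+H^s$, then $e_ae_J\in M+H^{s+1}$ for every $a$.

Proof: Let $\partial_u$ differentiate the coefficients of an element of $E$ with respect to $z_{ua}$. It obeys the ordinary product rule. Define

$$\delta x=\sum_uh_u\,\partial_ux.$$

Then $\delta e_J=0$ and $\delta M\subset M$.

If $h_u$ is not a factor of $h_U$, then $\partial_uh_U=0$. If it is, then $\partial_uh_U$ is $h_U$ with that factor replaced by $e_a$. Interchanging the two degree-one factors $h_u$ and $e_a$ gives $h_u\,\partial_uh_U=-e_ah_U$. Consequently

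$$\delta(h_Uy)=-s\,e_ah_Uy+\sum_uh_uh_U\,\partial_uy,$$

and so

$$\delta x+s\,e_ax\in H^{s+1}\qquad\text{for all }x\in H^s. \tag{A.1}$$

Write $e_J=g+x$ with $g\in M$ and $x\in H^s$. Then $\delta x=-\delta g\in M$. By (A.1), $e_ax\in M+H^{s+1}$. Since $e_ag\in M$, the lemma follows. ∎

Let $M_i$ be the ideal generated by $e_{I_1},\dots,e_{I_i}$, with $M_0=0$. For $r\ge m$, its part of degree $r$ is spanned by the $e_J$ with $|J|=r$ and $J^*\in\{I_1,\dots,I_i\}$. Define

$$\mathcal F_k=\{I_i:\ e_{I_i}\notin M_{i-1}+H\}. \tag{A.2}$$

The quotient $E/H$ is an exterior algebra on $k$ generators, and the $e_{I_i}$ span its part of degree $m$. Definition (A.2) selects a basis from them greedily. Hence $|\mathcal F_k|=\binom km$.

Let $|J|=r\ge m$ and suppose that $J^*=I_i\notin\mathcal F_k$. Then $e_{I_i}\in M_{i-1}+H$. Applying Lemma A.1 once for each member of $J\setminus I_i$ gives

$$e_J\in M_{i-1}+H^{r-m+1}. \tag{A.3}$$

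Both ideals are homogeneous. Thus, modulo $H^{r-m+1}$, the element $e_J$ is a combination of elements $e_{J'}$ with $|J'|=r$ whose associated sets come earlier than $J^*$. By induction on $i$, the $e_J$ with $|J|=r$ and $J^*\in\mathcal F_k$ span the degree $r$ part of $E/H^{r-m+1}$.

To find the dimension of that space, extend $h_1,\dots,h_{n-k}$ to a basis of the linear forms by adding $y_1,\dots,y_k$. The space has a basis consisting of the degree $r$ monomials in these forms with at most $r-m$ factors $h_u$. These are the monomials with at least $m$ factors $y_j$, and their number is the right side of (3.1). ∎

## APPENDIX B: PROOF OF THEOREM 3.3

We first extend (3.1) to samples known to contain a fixed set.

**Lemma B.1.** Let $T$ be a set of PSUs with $n'=n-|T|\ge k$, and let $r\ge m$. The number of $r$-sets $J$ disjoint from $T$ with $(J\cup T)^*\in\mathcal F_k$ is at least

$$\sum_{j\ge m}\binom kj\binom{n'-k}{r-j}.$$

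Proof: Let $E'$ be the exterior algebra on the $e_a$, $a\notin T$. Let $H'$ be generated by $n'-k$ linear forms of $E'$ with indeterminate coefficients. Let $M_i'$ be generated by the $e_{I_l\setminus T}$, $l\le i$. Suppose that $A=I_i\notin\mathcal F_k$. We claim that

$$e_J\in M'_{i-1}+H'\quad\text{for every $m$-set $J$ disjoint from $T$ with }J\supset A\setminus T. \tag{B.1}$$

A membership statement of this kind compares the ranks of two matrices. It therefore holds with indeterminate coefficients if and only if it holds for general complex coefficients, meaning those outside some proper algebraic subset. So we may prove (B.1) over $\mathbb C$.

Choose a general subspace $W'$ of codimension $k$ among the linear forms of $E'$. Choose general linear forms $v_t$ of $E'$, for $t\in T$. Let $W$ be spanned by $W'$ and the forms $e_t-v_t$. Every subspace of codimension $k$ that projects onto the $T$ coordinates arises in this way, so $W$ is general. Taking $H$ and $H'$ to be generated by $W$ and $W'$, we have $e_A\in M_{i-1}+H$.

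Apply the homomorphism $E\to E'$ that fixes $E'$ and sends $e_t$ to $v_t$. It maps $M_{i-1}$ into $M'_{i-1}$ and $H$ into $H'$. Hence

$$e_{A\setminus T}\prod_{t\in A\cap T}v_t\in M'_{i-1}+H'.$$

For fixed general $W'$, the right side is a fixed linear subspace. The inclusion holds for general $v_t$, and so by continuity for all $v_t$. Choosing the $v_t$ among the $e_a$ proves (B.1).

Now return to indeterminate coefficients. Lemma A.1, applied in $E'$, gives $e_J\in M'_{i-1}+(H')^{r-m+1}$ for every $r$-set $J$ disjoint from $T$ that contains $A\setminus T$. Also, $e_J$ lies in $M_i'$ but not in $M'_{i-1}$ exactly when $(J\cup T)^*=I_i$. The induction and dimension count of Appendix A finish the proof. ∎

*Different initial strata.* The case $c=1$ is trivial, so let $c<1$. Adjoin $k$ independent dummy PSUs of probability $c$, and list the $m$-sets involving them last. This does not change the associated set when the original sample has at least $m$ members. It therefore suffices to prove, for the enlarged problem, that

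$$P(I^*\in\mathcal F_k)\ge P(B(k,c)\ge m), \tag{B.2}$$

and to let $\mathcal F$ consist of the original $m$-sets in $\mathcal F_k$.

Write $I=T\cup I'$, where $I'$ contains each PSU with probability $c$, the set $T$ contains $a$ with probability $(p_a-c)/(1-c)$, and all these choices are independent. No dummy is in $T$, so Lemma B.1 applies. Conditioning on $T$ and on $|I'\setminus T|$, and then averaging, gives (B.2).

*The general case.* An $m$-set with two PSUs from one initial stratum is never contained in $I$. Move all such sets to the end of the ordering, which leaves $I^*$ unchanged. Let $\tilde I$ contain each $a$ independently with probability $p_a$. By the case just proved, it suffices to show that

$$P(I^*=A)\le\gamma^{-m}P(\tilde I^*=A) \tag{B.3}$$

for each $m$-set $A$ that was not moved.

Let $U$ be the set of PSUs in the initial strata meeting $A$. Let $s$ be the probability that $A\cup(I\setminus U)$ contains no set listed before $A$, and define $\tilde s$ in the same way for $\tilde I$. Then

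$$P(I^*=A)=s\prod_{a\in A}p_a,\qquad P(\tilde I^*=A)\ge\tilde s\,P(\tilde I\cap U=A)\ge\gamma^m\tilde s\prod_{a\in A}p_a.$$

To see that $s\le\tilde s$, replace $I$ by $\tilde I$ one initial stratum at a time. Each set listed before $A$ has at most one PSU in that stratum. So, given the other strata, the event in question is either impossible or says that the sample avoids a certain subset $D$ of the stratum. The replacement changes its probability from $1-\sum_{b\in D}p_b$ to $\prod_{b\in D}(1-p_b)$, which is no smaller. This proves (B.3). ∎

## APPENDIX C: PROOF OF THEOREM 4.1

Write $p_A=\prod_{a\in A}p_a$ and $s_A=p_A^*/p_A$. Then $\rho\le\sum_Ap_A\min\{s_A,\theta\}$, and we bound this sum by the right side of (4.1). Both are continuous in the $p_a$. We may therefore assume that $-\log(1-p_a)=n_a\Delta$ for positive integers $n_a$, where $\Delta$ can be taken arbitrarily small.

Replace PSU $a$ by copies numbered $0,\dots,n_a-1$, each selected independently with probability $c=1-e^{-\Delta}$. Regard $a$ as selected if one of its copies is.

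Order the $m$-sets of copies as follows. Sets of copies of $m$ different PSUs come first. They are arranged by the original ordering of their parent sets, and within a parent set lexicographically by copy numbers. All other sets follow.

The set with parent $A$ and copy numbers $(j_a)_{a\in A}$ is then the associated set with probability $s_Ac^m(1-c)^{\sum j_a}$. Furthermore,

$$\min\{s_Ac^m(1-c)^{\sum j_a},\ \theta c^m\}\ \ge\ c^m(1-c)^{\sum j_a}\min\{s_A,\theta\}.$$

The right side sums over the copy numbers to $p_A\min\{s_A,\theta\}$. The sample of copies is exchangeable, so (3.2), with $\theta c^m$ in place of $\theta$, gives

$$\sum_Ap_A\min\{s_A,\theta\}\le\sum_{j=0}^{\Lambda/\Delta-m}\binom{m-1+j}{j}c^m\min\{e^{-j\Delta},\theta\}.$$

As $\Delta\to0$, this sum converges to the integral in (4.1). ∎

## APPENDIX D: PROOF OF THEOREM 4.2

Put $\theta=2/\mu^2$, and note that $\theta>e^{-\mu}$. Direct integration gives

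$$R:=\int_0^\mu t\min\{\theta,e^{-t}\}\,dt=1-(1+\mu)e^{-\mu}-\eta.$$

The limit claimed for the best $\Omega_R$ is therefore $1-e^{-\mu}+R$.

*Upper bound.* Removing from $I$ a PSU outside $I^*$ does not change $I^*$. By independence, it follows that $P(a\in I\mid I^*=A)\le p_a$ for $a\notin A$. Since $N$ is drawn conditionally on $I^*$ alone,

$$E|N\cap(I\setminus I^*)|\le2\max_ap_a.$$

Also, $|N\cap I^*|$ is 0 when $I$ is empty, and is 2 only when $N=I^*$. Hence

$$\Omega_R\le P(I\ne\varnothing)+\rho+2\max_ap_a.$$

By (4.2) and Theorem 4.1, this is at most $1-e^{-\mu}+R+o(1)$, uniformly over orderings.

*A continuous problem.* Let $X$ be a Poisson process of unit intensity on the cylinder $[0,\mu]\times(\mathbb R/\mathbb Z)$, whose coordinates we call height and angle. Let $Y$ be an unordered pair of independent uniform points, so that $Y$ has density $\theta$.

If $|X|<2$, put $X^*=X$. Otherwise let $X^*$ consist of the lowest point of $X$ and the first other point met on rotating in the positive direction from the angle of the lowest. We construct a coupling with

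$$E|X^*\cap Y|\ge1-e^{-\mu}+R. \tag{D.1}$$

Consider a pair with heights $s<t$, and let $\psi\in(0,1)$ be the angle from the lower point to the higher. The density of $X^*$ at this pair is $e^{-u}$, where $u=s+(\mu-s)\psi$. Single points have density $e^{-\mu}$, and the empty set has probability $e^{-\mu}$. Set $X^*=Y$ on the common part of the two distributions. This part has mass

$$\int_0^\mu\int_s^\mu\min\{\theta,e^{-u}\}\,du\,ds=R.$$

It remains to couple what is left so that $Y$ meets $X^*$ whenever $X^*$ is nonempty.

Let $\alpha(s)$ and $\beta(s)$ be the averages over $u\in(s,\mu)$ of $(e^{-u}-\theta)_+$ and $(\theta-e^{-u})_+$, respectively. The heights $s<t$ of the remaining pairs have density $\alpha(s)$ for $X^*$ and $\beta(s)$ for $Y$. The function $\alpha$ is nonincreasing, and $\beta$ is positive and nondecreasing. The function

$$b(s)=(\mu-s)\beta(s)=\int_s^\mu(\theta-e^{-u})_+\,du$$

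is nonincreasing.

Mark a point for each remaining $X^*$: the higher point of a pair, the only point of a singleton, or an artificial uniform point if $X^*$ is empty. The height of the mark has the nondecreasing density

$$\nu(x)=e^{-\mu}(1+1/\mu)+\int_0^x\alpha(s)\,ds.$$

The two remaining masses are equal, so $\int_0^\mu\nu=\int_0^\mu b$.

Let $G(x)$ be the average of $\nu-b$ over $(x,\mu)$. Then $G(0)=0$, and

$$(\mu-x)G'(x)=G(x)-\nu(x)+b(x). \tag{D.2}$$

Since $\nu-b$ is nondecreasing, $G'\ge0$. Moreover,

$$(\mu-x)\,(G(x)-\nu(x))=\int_x^\mu(\mu-s)(\alpha(s)-\beta(s))\,ds.$$

This integral is negative at $x=0$. Its integrand changes sign at most once, from positive to negative, so the integral is nonpositive for every $x$. Thus $G\le\nu$, and (D.2) gives $G'\le\beta$.

For a remaining pair $Y$ with lower height $s$, mark the higher point with probability $G'(s)/\beta(s)$, and otherwise mark the lower point. By (D.2), the height of this mark has density

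$$b(x)-(\mu-x)G'(x)+G(x)=\nu(x).$$

Both constructions are invariant under rotation, so the two marks have the same distribution on the cylinder. Couple the remaining $X^*$ and $Y$ so that their marks coincide. This proves (D.1).

*Return to PSUs.* Partition the cylinder, up to null sets, into cells of areas $p_a$ whose diameters tend uniformly to 0. For instance, take the images of consecutive intervals under an area-preserving space-filling curve. Choose a point in each cell to represent its PSU.

Define a nested ordering by ranking the PSUs by height, and ranking the later partners of each PSU by their angle measured from it. Break ties arbitrarily. Let $\kappa$ send each point to the PSU of its cell.

The set $\kappa(X)$ contains each $a$ independently with probability $1-e^{-p_a}$. For $a\ne b$, we have $\kappa(Y)=\{a,b\}$ with probability $\theta p_ap_b$. By (4.2), the distributions of $\kappa(X)$ and $\kappa(Y)$ are within $o(1)$ in total variation of those of $I$ and $N$.

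Almost surely the points of $X$ have distinct heights and distinct angles. Hence, with probability tending to 1, $\kappa$ is one-to-one on $X$ and $\kappa(X)^*=\kappa(X^*)$. The coupling in (D.1) can therefore be altered on an event of probability $o(1)$ to give a coupling of $I^*$ and $N$. Since $I^*\subset I$,

$$\Omega_R\ge E|I^*\cap N|\ge1-e^{-\mu}+R-o(1).$$

*The optimal procedure.* We always have $\Omega_O\le E\min\{|I|,2\}$, and this tends to $2-(2+\mu)e^{-\mu}$. Conversely, form $Y$ by taking two points of $X$ at random, supplying fresh uniform points if $X$ has fewer than two. Then $Y$ has the required distribution and $|X\cap Y|=\min\{|X|,2\}$. Applying $\kappa$ as before gives the matching lower bound. ∎

## REFERENCES

Bollobás, B. (1965), "On Generalized Graphs," *Acta Mathematica Academiae Scientiarum Hungaricae*, 16, 447-452.

Causey, B.D., Cox, L.H., and Ernst, L.R. (1985), "Applications of Transportation Theory to Statistical Problems," *Journal of the American Statistical Association*, 80, 903-909.

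Durbin, J. (1967), "Design of Multi-Stage Surveys for the Estimation of Sampling Errors," *Applied Statistics*, 16, 152-164.

Ernst, L.R. (1999), "The Maximization and Minimization of Sample Overlap Problems: A Half Century of Results," Bureau of Labor Statistics research paper.

Ernst, L.R., and Ikeda, M.M. (1994), "A Reduced-Size Transportation Algorithm for Maximizing the Overlap Between Surveys," Bureau of the Census, Statistical Research Division, Research Report Series, No. RR-93/02 (revised).

Fløystad, G. (1999), "A Property Deducible from the Generic Initial Ideal," *Journal of Pure and Applied Algebra*, 136, 127-140.

Frankl, P. (1982), "An Extremal Problem for Two Families of Sets," *European Journal of Combinatorics*, 3, 125-127.

Gopalan, P., Meka, R., and Reingold, O. (2013), "DNF Sparsification and a Faster Deterministic Counting Algorithm," *Computational Complexity*, 22, 275-310.

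Green, M.L. (1998), "Generic Initial Ideals," in *Six Lectures on Commutative Algebra*, Basel: Birkhäuser, 119-186.

Kalai, G. (1984), "Intersection Patterns of Convex Sets," *Israel Journal of Mathematics*, 48, 161-174.

Keyfitz, N. (1951), "Sampling With Probabilities Proportional to Size: Adjustment for Changes in Probabilities," *Journal of the American Statistical Association*, 46, 105-109.

Lovász, L. (1977), "Flats in Matroids and Geometric Graphs," in *Combinatorial Surveys*, London: Academic Press, 45-86.

Lovett, S., Wu, K., and Zhang, J. (2021), "Decision List Compression by Mild Random Restrictions," *Journal of the ACM*, 68; arXiv:1909.10658.
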